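# A One-Third Threshold for Accelerating the Proximal Gradient Algorithm When Only the Sum Is Convex

Claude

*Autonomous unpublished manuscript*

Kabbadj showed that the Bregman proximal gradient algorithm keeps its $O(1/N)$ rate when only the sum $f+g$ is convex and the curvature of $g$ is bounded only from above. We determine how far this rate can be improved for the Euclidean kernel, in high dimension, by any deterministic or randomized algorithm that calls proximal and gradient oracles for the two terms. If $\nabla g$ is Hölder continuous with exponent $\nu$, the optimal worst-case error after $N$ calls has order $1/N$ for $0<\nu<1/3$ and order $N^{-(1+3\nu)/2}$ for $1/3<\nu\le1$. For $\nu=1/3$, and for a general modulus of continuity, our bounds agree up to a factor of order $(\ln N)^{1/3}$.

## 1. Introduction

This article concerns the problem

$$\Psi^*:=\min\{\Psi(x):=f(x)+g(x):x\in\mathbb R^d\},\tag{1}$$

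where $g$ is differentiable and $\Psi$ is convex, proper and lower semicontinuous. Given a kernel $h$, the Bregman proximal gradient algorithm, or NoLips [1, 2], iterates the map

$$T_\lambda(y)=\operatorname{argmin}_u\Big\{f(u)+\langle\nabla g(y),u\rangle+\frac1\lambda D_h(u,y)\Big\}.\tag{2}$$

Its analysis uses the condition (LC) that $Lh-g$ is convex. Kabbadj [3] based his study on the identity

$$T_\lambda(y)=\operatorname{argmin}_u\{\Psi(u)+D_{h_\lambda}(u,y)\},\qquad h_\lambda:=h/\lambda-g.\tag{3}$$

He deduced that the $O(1/N)$ rate requires the convexity of $\Psi$ alone, even with inexact steps. The same viewpoint is applied to the difference-of-convex algorithm in [4].

We ask whether a faster algorithm exists under these hypotheses when $h=\frac12\|\cdot\|^2$. If both terms are convex, FISTA [5] has the rate $O(1/N^2)$. This rate persists when the strong convexity of one term offsets the weak convexity of the other [6]. The framework of Monteiro and Svaiter [7] yields it whenever $\nabla g$ is Lipschitz. For nonconvex $g$, however, (LC) does not make $\nabla g$ Lipschitz: every concave $g$ satisfies it.

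The lower bounds known to us do not settle the question. For a convex function with a $\nu$-Hölder gradient, the optimal order is $N^{-(1+3\nu)/2}$ [8, 9], but for $\nu<1$ the hard functions do not satisfy (LC) with a fixed constant. Dragomir, Taylor, d'Aspremont and Bolte [10] proved that NoLips cannot be accelerated for general kernels, using kernels that are nearly nonsmooth. Aguirre and Ostrovskii [11] proved a non-acceleration result for the entropy.

We show that the answer depends on the modulus of continuity of $\nabla g$, and that it changes at the modulus $t^{1/3}$. The following notation is used:

1. $D_w(x,y)=w(x)-w(y)-\langle\nabla w(y),x-y\rangle$;
2. $\operatorname{prox}_{\lambda w}(y)=\operatorname{argmin}_u\{w(u)+\|u-y\|^2/(2\lambda)\}$;
3. $\partial_\varepsilon$ is the $\varepsilon$-subdifferential, $\partial_i$ is the $i$th partial derivative, and $r_+=\max\{r,0\}$.

## 2. Preliminary

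Let $h=\frac12\|\cdot\|^2$, let (LC) hold, and let $0<\lambda<1/L$. By (3), the map $T_\lambda$ is unchanged if we replace $(f,g)$ by $(f+Lh,g-Lh)$ and $1/\lambda$ by $1/\lambda-L$. We therefore normalize the problem so that $g$ is concave. Then $f=\Psi-g$ is convex and every $\lambda>0$ is admissible.

*Definition 1.* A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. A map $G$ *has modulus* $\omega$ if $\|G(x)-G(y)\|\le\omega(\|x-y\|)$ for all $x,y$.

Concavity gives $\omega(rt)\le r\omega(t)$ for $r\ge1$.

*Assumption 1*

- (i) $\Psi$ is convex, proper and lower semicontinuous, and has a minimizer $x^*$ with $\|x^*\|\le R$.
- (ii) $g$ is concave and differentiable, and $\nabla g$ has modulus $\omega$.

*Definition 2.* A *call* at $(y,\lambda)\in\mathbb R^d\times(0,\infty)$ returns

$$f(y),\quad\partial f(y),\quad\operatorname{prox}_{\lambda f}(y),\quad g(y),\quad\nabla g(y),\quad\operatorname{prox}_{\lambda(-g)}(y).$$

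An algorithm knows $d,\omega,R,N$, makes $N$ adaptive calls, and outputs an arbitrary point $\hat x$. It may be randomized. We put

$$\mathcal E_N=\sup_d\ \inf_{\text{algorithms}}\ \sup_{(f,g)}\ \mathbb E[\Psi(\hat x)-\Psi^*],$$

where the pairs $(f,g)$ satisfy Assumption 1.

Following [3], we say that $x$ is obtained from $y$ by an *$\varepsilon$-NoLips step* if, for some $\sigma\in[0,1)$,

$$\nabla h_\lambda(y)-\nabla h_\lambda(x)\in\partial_\varepsilon\Psi(x),\qquad0\le\varepsilon\le\sigma D_{h_\lambda}(x,y).\tag{4}$$

The exact step $x=T_\lambda(y)=\operatorname{prox}_{\lambda f}(y-\lambda\nabla g(y))$ satisfies (4) and costs two calls.

**Proposition 1** (see [3]). *If $x$ is obtained from $y$ by $m\ge1$ steps (4) with the same $\lambda$, then for all $u$,*

$$m(\Psi(x)-\Psi(u))\le D_{h_\lambda}(u,y)-D_{h_\lambda}(u,x).\tag{5}$$

*Proof.* For one step, (4) and the three-point identity give

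$$\Psi(x)-\Psi(u)\le D_{h_\lambda}(u,y)-D_{h_\lambda}(u,x)-D_{h_\lambda}(x,y)+\varepsilon.$$

This implies (5) for $m=1$. Taking $u=y$ shows that a step does not increase $\Psi$. The general case follows by summation. □

*Remark 1.* Estimates (63) and (67) of [3] have $D_h(u,x^0)$ in place of $D_{h-\lambda g}(u,x^0)$. That replacement uses the convexity of $g$. For $g(x)=-\ell x^2/2$ and $f(x)=|x|+\ell x^2/2$, a step has length at most $1/\ell$, so no rate in terms of $D_h$ alone holds uniformly in $\ell$. Some control of the concavity of $g$ is needed, and the modulus provides it.

With $t_N:=RN^{-3/2}$ and $N\ge3$, our contribution is the pair of estimates

$$10^{-6}\,\frac{R^{4/3}}N\Big(\int_{t_N}^R\frac{dt}{\omega(t)^3}\Big)^{-1/3}\ \le\ \mathcal E_N\ \le\ 150\,\frac{R^{4/3}}N\min_{t_N\le t\le R}\frac{\omega(t)}{t^{1/3}}.\tag{6}$$

1. The lower estimate is proved in Section 3. As in [10], a smoothed maximum of coordinates is held back by a sum of Huber functions. The new device is to superpose Huber functions of all dyadic widths and to keep them only on a thin set where resistance is needed. The passage to randomized algorithms follows the method of Woodworth and Srebro [12].
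2. The upper estimate is proved in Section 4. A whole block of $\varepsilon$-NoLips steps serves as one step of an accelerated scheme.

## 3. Main Results

Five lemmas lead to the lower bound. Fix a power of two $n$ and put $\mathcal T=\{1,2,4,\dots,n\}$. Fix also a convex increasing bijection $\zeta$ of $[0,\infty)$ such that

$$\sum_{\tau\in\mathcal T}\tau^{-3/2}\zeta(\sqrt\tau)\le1.\tag{7}$$

Later, $\zeta$ will be a rescaled inverse of $\omega$. Let $Z(e)=\int_0^e\zeta$. Convexity and $\zeta(1)\le1$ give

$$e\,\zeta(e/2)\le Z(e)\le\tfrac12e\,\zeta(e),\qquad\zeta^{-1}(t)\ge\min\{1,t\}.\tag{8}$$

On $\mathbb R^n$ define

$$Q_\tau(x)=\sum_{i=1}^n\int_0^{|x_i|}\min\{1,r/\tau\}\,dr,\qquad\Phi_0=\sum_{\tau\in\mathcal T}c_\tau Q_\tau,$$

where $c_1=1+\zeta(1)$ and $c_\tau=\tau^{-3/2}\zeta(\sqrt\tau)$ for $\tau>1$. Thus $\sum c_\tau\le2$. The thin set is

$$X=\big\{x\in\mathbb R^n:\ \#\{i:0<|x_i|\le j\}\le j\ \text{ for all integers }j\ge1\big\}.$$

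**Lemma 1.** *For all $x,z\in X$,*

$$D_{\Phi_0}(z,x)\ge Z\big(\|\nabla\Phi_0(x)-\nabla\Phi_0(z)\|/10\big).$$

*Proof.* Put

$$G_\tau=\|\nabla Q_\tau(x)-\nabla Q_\tau(z)\|,\qquad G=\sum c_\tau G_\tau,\qquad E=\sum c_\tau\tau G_\tau^2,$$

and define $e\ge0$ by $E=e\zeta(e)$. Since $Q_\tau$ is convex with a $(1/\tau)$-Lipschitz gradient, $D_{Q_\tau}(z,x)\ge\tau G_\tau^2/2$. Hence $D_{\Phi_0}(z,x)\ge E/2\ge Z(e)$, and it suffices to prove $G\le10e$.

If $e<1$, then $E\le e^2$, and Cauchy–Schwarz gives $G\le\sqrt{2E}\le2e$. If $e>\sqrt n$, then $G_\tau\le2\sqrt n$ gives $G\le4e$.

Otherwise choose $M\in\mathcal T$ with $e^2\le M\le2e^2$. By (7),

$$E\le\sqrt M\,\zeta(\sqrt M)\le\min\{c_M,1\}M^2,$$

so $G_M\le\sqrt M$. Let $\tau\le M$. At a point of $X$, the vectors $\nabla Q_\tau$ and $\nabla Q_M$ differ in at most $M$ coordinates, and by at most $1$ in each. Therefore $G_\tau\le G_M+2\sqrt M\le3\sqrt M$. For the larger widths,

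$$\sum_{\tau>M}c_\tau G_\tau\le\Big(E\sum_{\tau>M}c_\tau/\tau\Big)^{1/2}\le\sqrt{E/M}\le\sqrt M.$$

Altogether $G\le7\sqrt M\le10e$. □

We now discard the values of $\Phi_0$ outside $X$. The next lemma is a conjugate form of the convex extension formula of Azagra, Le Gruyer and Mudarra [13]. We include a proof.

**Lemma 2.** *There is a differentiable convex function $\Phi$ on $\mathbb R^n$ such that*

- *(i) $\Phi=\Phi_0$ and $\nabla\Phi=\nabla\Phi_0$ on $X$;*
- *(ii) $\nabla\Phi$ has modulus $200\,\zeta^{-1}$;*
- *(iii) $\Phi$ is even in each coordinate, nonnegative and $2\sqrt n$-Lipschitz.*

*Proof.* Write $p_z=\nabla\Phi_0(z)$ and put

$$\Theta(p)=\sup_{z\in X}\big\{\langle z,p\rangle-\Phi_0(z)+Z(\|p-p_z\|/10)\big\}.$$

For $x\in X$, Lemma 1 gives $\Theta(p_x)=\langle x,p_x\rangle-\Phi_0(x)$, while $\Theta(p)\ge\langle x,p\rangle-\Phi_0(x)$ for every $p$. The function $\Theta$ is thus proper, closed, convex and supercoercive. Its conjugate $\Phi=\Theta^*$ is finite, and $\Phi(x)=\Phi_0(x)$ and $p_x\in\partial\Phi(x)$ for $x\in X$.

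Since $\zeta(e)/e$ is nondecreasing, the function $r\mapsto Z(\sqrt r)$ is convex. It vanishes at $0$, so it is superadditive. The parallelogram law then gives

$$\tfrac12Z(\|a\|)+\tfrac12Z(\|b\|)\ge Z(\|a+b\|/2)+Z(\|a-b\|/2).$$

Applying this to each term of the supremum yields

$$\Theta\Big(\frac{p+p'}2\Big)\le\frac{\Theta(p)+\Theta(p')}2-Z(\|p-p'\|/20).$$

Let $p\in\partial\Phi(x)$ and $p'\in\partial\Phi(x')$, with $x,x'$ arbitrary. Then $x\in\partial\Theta(p)$ and $x'\in\partial\Theta(p')$, so

$$\Theta\Big(\frac{p+p'}2\Big)\ge\frac{\Theta(p)+\Theta(p')}2-\frac14\langle x-x',p-p'\rangle.$$

These two inequalities and (8) give $\zeta(\|p-p'\|/40)\le5\|x-x'\|$. Consequently $\|p-p'\|\le200\,\zeta^{-1}(\|x-x'\|)$. This proves differentiability, (i) and (ii).

The set $X$ and the function $\Phi_0$ are invariant under sign changes of coordinates. Hence so are $\Theta$ and $\Phi$, and $\Phi\ge\Phi(0)=0$. Finally, $X$ contains the coordinate axes, on which $\Phi_0(z)\le2\|z\|$. Therefore $\operatorname{dom}\Theta\subset[-2,2]^n$, which gives the Lipschitz bound. □

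Let $(Sx)_i=\operatorname{sign}(x_i)(|x_i|-1)_+$ and $\varphi=\Phi\circ S$. The function $\varphi$ is convex because $\Phi$ is convex and nondecreasing in each $|x_i|$. Since $\partial_i\Phi$ vanishes where the $i$th coordinate does, $\nabla\varphi=(\nabla\Phi)\circ S$. In particular, $\nabla\varphi$ has modulus $200\,\zeta^{-1}$ and $x_i\,\partial_i\varphi(x)\ge0$.

With $A=\{\alpha\in\mathbb R^n_+:\sum\alpha_i\le1\}$, put

$$\psi(x)=\max_{\alpha\in A}\Big\{\sum_{i=1}^n\alpha_i\big(4(n+1-i)-x_i\big)-\tfrac12\|\alpha\|^2\Big\}.\tag{9}$$

This convex function is nonnegative. It vanishes at $(4(n+1-i))_i$, a point of norm at most $4n^{3/2}$. The maximizer $\alpha(x)=-\nabla\psi(x)$ is the projection of $(4(n+1-i)-x_i)_i$ onto $A$. Hence $\nabla\psi$ has modulus $2\zeta^{-1}$ by (8), and for some real $\mu=\mu(x)$,

$$\alpha_i(x)=(\mu-4i-x_i)_+,\qquad x_i\ge\mu-4i-1\qquad(1\le i\le n).\tag{10}$$

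We also need truncations that depend only on the first $k$ coordinates. Let $\varphi_k(x)=\varphi(x_1,\dots,x_k,0,\dots,0)$, and define $\psi_k$ by adding to (9) the constraints $\alpha_i=0$ for $i>k$.

Call $x$ *$k$-flat* if $|x_i|\le1$ and $\alpha_i(x)=0$ for all $i>k$. At such a point, $\varphi_k$ and $\psi_k$ have the same values and gradients as $\varphi$ and $\psi$.

**Lemma 3.** *Let $0\le k<n$ and $|y_i|\le1$ for all $i>k$. If*

$$x-y+a\nabla\varphi(x)+b\nabla\psi(x)=0\quad\text{with }a\ge b\ge0,$$

*then $x$ is $(k+1)$-flat.*

*Proof.* For $i>k$ we have

$$x_i-y_i+a\,\partial_i\varphi(x)=b\,\alpha_i(x).\tag{11}$$

The left side is negative if $x_i<-1$ and positive if $x_i>1$. Thus, for $i>k$, we have $x_i\ge-1$, and $x_i>1$ implies $\alpha_i(x)>0$.

If $\mu\le4k+7$, then (10) gives $\alpha_i(x)=0$ for $i\ge k+2$. For these indices $|x_i|\le1$, as required.

Suppose that $\mu>4k+7$. By (10), $x_i>2$ for $i\le k+1$. We claim that $Sx\in X$. If $0<|(Sx)_i|\le j$, then $1<x_i\le j+1$, and

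$$\mu-j-2\le4i<\mu-1.$$

The first inequality follows from (10). The second is clear for $i\le k$, and follows from $\alpha_i(x)>0$ for $i>k$. At most $j$ integers $i$ satisfy both, which proves the claim.

Since $(Sx)_{k+1}>1$, Lemma 2(i) now gives $\partial_{k+1}\varphi(x)\ge c_1\ge1$. For $i=k+1$, the left side of (11) exceeds $a$, whereas the right side is at most $b$. This is a contradiction. □

Calls of very large norm are made uninformative by the following modification. Put $\Lambda=4n$ and $B=\max\{8n^{3/2},\,3\zeta(5\Lambda)\}$. For $\beta\ge B$, define

$$w^\beta(x)=\max_{0\le\theta\le1}\big\{(1-\theta)w(x)+2\theta\Lambda\|x\|-\Lambda\beta(\theta+\theta^2/2)\big\}.$$

**Lemma 4.** *Let $w\ge0$ be convex, differentiable and $\Lambda$-Lipschitz on $\mathbb R^d$, with $w(0)\le\Lambda$. Then $w^\beta\ge w$ is convex and differentiable. The maximizer $\theta(x)$ equals $0$ for $\|x\|\le\beta/2$ and $1$ for $\|x\|\ge3\beta$, and*

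$$\nabla w^\beta(x)=(1-\theta(x))\nabla w(x)+2\Lambda\theta(x)\frac x{\|x\|},\tag{12}$$

*the last term being zero near the origin. If $\nabla w$ has modulus $C\zeta^{-1}$, then $\nabla w^\beta$ has modulus $(C+1)\zeta^{-1}$.*

*Proof.* The function $w^\beta$ is a maximum of convex functions, one of which is $w$. The unique maximizer is the projection of $(2\|x\|-w(x)/\Lambda)/\beta-1$ onto $[0,1]$. This gives (12), and the stated values of $\theta$ follow from $0\le w(x)\le\Lambda(1+\|x\|)$.

The maps $\theta(x)$ and $\theta(x)x/\|x\|$ are Lipschitz with constants $3/\beta$ and $5/\beta$. At two points at distance $t$, the increment of $\nabla w^\beta$ therefore exceeds that of $\nabla w$ in norm by at most

$$\Lambda\min\{1,3t/\beta\}+2\Lambda\min\{2,5t/\beta\}\le5\Lambda\min\{1,3t/\beta\}\le\zeta^{-1}(t).$$

The last inequality holds because $\zeta^{-1}$ is concave and $\zeta^{-1}(\beta/3)\ge5\Lambda$. □

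Let $U$ be a $d\times n$ matrix with orthonormal columns $u_1,\dots,u_n$. The hard instance is

$$\Psi=(\psi\circ U^\top)^{B},\qquad g=-(\varphi\circ U^\top)^{6B},\qquad f=\Psi-g.\tag{13}$$

By Lemma 4, $\Psi$ is convex, $g$ is concave, and both $\nabla f$ and $\nabla g$ have modulus $204\,\zeta^{-1}$. Moreover, $\Psi^*=0$ is attained at a point of norm at most $4n^{3/2}$.

Let $(f_k,g_k)$ be the pair built in the same way from $\psi_k$ and $\varphi_k$. It depends only on $u_1,\dots,u_k$.

**Lemma 5.** *Let $0\le k<n$, and suppose that*

$$|\langle u_i,y\rangle|\le\frac{\|y-UU^\top y\|}{18B}\quad\text{for all }i>k.\tag{14}$$

*Then every call at $(y,\lambda)$ has the same answer for $(f,g)$ and for $(f_{k+1},g_{k+1})$. If moreover $1\le k\le n/2$, then $\Psi(y)\ge n$.*

*Proof.* Let $x$ be any of the points $y$, $\operatorname{prox}_{\lambda f}(y)$, $\operatorname{prox}_{\lambda(-g)}(y)$. A proximal point is characterized by its first-order condition. It therefore suffices to show that the two pairs have equal values and gradients at $x$. For $\|x\|\ge18B$ this holds because all the maximizers $\theta(x)$ equal $1$.

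Let $\|x\|<18B$ and $\xi=U^\top x$. The maximizer $\theta$ associated with $g$ vanishes on the ball of radius $3B$, and the one associated with $\Psi$ equals $1$ outside it. So the first never exceeds the second. By (12), in each of the three cases,

$$\kappa x-y+U\big(a\nabla\varphi(\xi)+b\nabla\psi(\xi)\big)=0\quad\text{for some }\kappa\ge1,\ a\ge b\ge0.$$

Projecting onto the orthogonal complement of the range of $U$ gives $\|y-UU^\top y\|\le18B\kappa$. By (14), the coordinates of $U^\top y/\kappa$ beyond the $k$th lie in $[-1,1]$. We multiply the equation by $U^\top/\kappa$ and apply Lemma 3. It shows that $\xi$ is $(k+1)$-flat, which proves the first assertion.

For the second, if $\|y\|\ge18B$ then $\Psi(y)=2\Lambda\|y\|-3\Lambda B/2\ge n$. Otherwise $|\langle u_{k+1},y\rangle|\le1$, and taking for $\alpha$ in (9) the $(k+1)$st unit vector gives $\Psi(y)\ge4(n-k)-3/2\ge n$. □

**Theorem 1** (lower bound). *Let $\omega$ be a modulus, $R>0$, $N\ge3$ and $I_N=\int_{t_N}^R\omega(t)^{-3}dt$. For every deterministic algorithm making $N$ calls in dimension $d\ge5N$, there is a pair satisfying Assumption 1 such that*

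$$\Psi(\hat x)-\Psi^*\ge10^{-6}\,\frac{R^{4/3}}{N\,I_N^{1/3}}.$$

*For randomized algorithms the same bound holds in expectation, provided that $d$ is large enough in terms of $\omega,R,N$. In both cases $f$ can be taken differentiable, with $\nabla f$ of modulus $\omega$.*

*Proof.* Let $n$ be the power of two with $2N\le n<4N$. We first treat the instances (13), and rescale afterwards.

Consider the fictitious run in which the $j$th call, made at $y^j$, is answered using $(f_j,g_j)$. Denote its output by $y^{N+1}$. Each $y^j$ depends only on $u_1,\dots,u_{j-1}$ and on the random seed. Suppose that $y^j$ satisfies (14) with $k=j-1$ for every $j\le N+1$. Then, by Lemma 5, this run is the true run on $(f,g)$, and its error is at least $n$.

*(a) Deterministic algorithms.* After seeing $y^j$, $j\le N$, choose a unit vector $u_j$ orthogonal to $y^1,\dots,y^j$ and to the earlier columns. Choose the remaining columns orthogonal to $y^1,\dots,y^{N+1}$. This is possible since $n+N+1\le5N$, and all the required inner products in (14) vanish.

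*(b) Randomized algorithms.* Draw $U$ uniformly and independently of the seed. Let $\bar y$ be the projection of $y^j$ onto $\{u_1,\dots,u_{j-1}\}^\perp$, and let $q=\sum_{i\ge j}\langle u_i,y^j\rangle^2$. Given the seed and $u_1,\dots,u_{j-1}$, the mean of $q$ is at most $n\|\bar y\|^2/d$.

Since $\|\bar y\|^2=q+\|y^j-UU^\top y^j\|^2$, a failure of (14) implies $q>\|\bar y\|^2/(1+324B^2)$. By Markov's inequality, this has probability at most $(1+324B^2)n/d$. If $d\ge2(N+1)n(1+324B^2)$, no failure occurs with probability at least $1/2$. Hence some fixed $U$ gives an expected error of at least $n/2$.

*(c) Choice of $\zeta$ and rescaling.* Put

$$\delta=\frac R{4n^{3/2}},\qquad s=\Big(\frac\delta{I_N}\Big)^{1/3},\qquad\zeta(e)=\frac{\omega^{-1}(se)}{66\,\delta}.$$

We verify (7). From $I_N\ge R/(2\omega(R)^3)$ we get $s\sqrt n\le\omega(R)$. Summing a geometric series and using $t_N\le32\delta$, we obtain

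$$\begin{aligned}\sum_{\tau\in\mathcal T}\frac{\omega^{-1}(s\sqrt\tau)}{\tau^{3/2}}&=\int_0^R\sum_{\tau\in\mathcal T:\ s\sqrt\tau\ge\omega(t)}\tau^{-3/2}\,dt\\&\le2\int_0^R\min\Big\{1,\frac{s^3}{\omega(t)^3}\Big\}dt\le2(t_N+\delta)\le66\,\delta.\end{aligned}$$

Thus (7) holds. Also $\zeta^{-1}(t)=\omega(66\delta t)/s\le66\,\omega(\delta t)/s$.

Let $\gamma=s/(204\cdot66)$, and replace each function $w$ in (13) by $\gamma\delta\,w(\cdot/\delta)$. Calls for the new pair correspond one to one to calls for the old pair. The new $\nabla f$ and $\nabla g$ have modulus $\omega$, and the new $\Psi$ has a minimizer of norm at most $R$. The error, or expected error, is at least

$$\frac{\gamma\delta n}2=\frac{R^{4/3}}{2\cdot204\cdot66\cdot4^{4/3}\,n\,I_N^{1/3}}\ge10^{-6}\,\frac{R^{4/3}}{N\,I_N^{1/3}}.\qquad\square$$

*Remark 2.* The exponent $1/3$ can be read from $X$. Turning $j$ zero coordinates into nonzero ones within $X$ requires a displacement of order at least $j^{3/2}$, and it changes the gradient in those coordinates by order $j^{1/2}$. Using $Q_1$ on the whole space would not suffice. Its gradient has $\nu$-Hölder constant at least $n^{(1-\nu)/2}$, which leads only to the order $N^{-(1+\nu)}$.

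## 4. Analysis of a Block-Accelerated Algorithm

The outer loop of Algorithm 1 is an accelerated scheme of the type studied in [7]. The modulus is handled by a quadratic bound with an additive error, as in [8, 14].

> **Algorithm 1: block-accelerated $\varepsilon$-NoLips.**
>
> (1) Input: $\rho>0$ and integers $K,m\ge1$. Set $\lambda=\rho/\omega(\rho)$ and $x^0=z^0=0$.
>
> (2) For $k=1,\dots,K$:
>
> - set $y^k=\frac{k-1}{k+1}x^{k-1}+\frac2{k+1}z^{k-1}$;
> - obtain $x^k$ from $y^k$ by $m$ steps (4);
> - set $v^k=\nabla h_\lambda(y^k)-\nabla h_\lambda(x^k)$ and $z^k=z^{k-1}-\frac{\lambda k}4v^k$.
>
> (3) Output $x^K$.

**Lemma 6.** *Under Assumption 1, for all $k$ and $u$,*

$$m(\Psi(x^k)-\Psi(u))\le\langle v^k,y^k-u\rangle-\frac\lambda4\|v^k\|^2+\frac{\rho^2}{2\lambda}.\tag{15}$$

*Proof.* We drop the index $k$ and write $D=D_{h_\lambda}$. Concavity gives $\omega(t)\le\max\{\rho,t\}/\lambda$. Integrating along a segment, we find

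$$D(u,y)\le\frac1\lambda\|u-y\|^2+\frac{\rho^2}{2\lambda}.$$

The three-point identity reads

$$D(u,x)=D(u,y)+D(y,x)+\langle v,u-y\rangle.\tag{16}$$

Its left side is nonnegative. Taking $u=y-\lambda v/2$, we obtain

$$D(y,x)\ge\frac\lambda4\|v\|^2-\frac{\rho^2}{2\lambda}.$$

For arbitrary $u$, inserting (16) and this bound into (5) gives (15). □

**Theorem 2** (upper bound). *Let Assumption 1 hold, $N\ge3$ and $t_N\le\rho\le R$. Put*

$$\kappa=(R/\rho)^{2/3},\qquad K=\max\{1,\lfloor\kappa/3\rfloor\},\qquad m=\lfloor N/(3K)\rfloor.$$

*Then Algorithm 1 satisfies*

$$\Psi(x^K)-\Psi^*\le150\,\frac{R^{4/3}}N\,\frac{\omega(\rho)}{\rho^{1/3}}.$$

*With exact steps it makes at most $N$ calls.*

*Proof.* Let $\Delta_k=\Psi(x^k)-\Psi^*$. Apply (15) with $u=\frac{k-1}{k+1}x^{k-1}+\frac2{k+1}x^*$, use the convexity of $\Psi$, and multiply by $k(k+1)$:

$$\begin{aligned}m\big(k(k+1)\Delta_k-(k-1)k\Delta_{k-1}\big)&\le2k\langle v^k,z^{k-1}-x^*\rangle-\frac{\lambda k^2}4\|v^k\|^2+\frac{k(k+1)\rho^2}{2\lambda}\\&=\frac4\lambda\big(\|z^{k-1}-x^*\|^2-\|z^k-x^*\|^2\big)+\frac{k(k+1)\rho^2}{2\lambda}.\end{aligned}$$

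For $k=1$ the term containing $\Delta_0$ is absent. Summation gives

$$\Delta_K\le\frac1{\lambda mK}\Big(\frac{4R^2}K+\frac{K^2\rho^2}2\Big).$$

Since $1\le\kappa\le N$, we have $\kappa/6\le K\le\min\{\kappa,N/3\}$ and $mK\ge N/6$. With $\rho^2=R^2/\kappa^3$, it follows that

$$\Delta_K\le\frac{147R^2}{\lambda N\kappa}=147\,\frac{R^{4/3}}N\,\frac{\omega(\rho)}{\rho^{1/3}}.$$

Exact steps require at most $K(2m+1)\le3Km\le N$ calls. □

Theorems 1 and 2 prove (6).

**Corollary 1.** *Let $\omega$ be any modulus.*

- *(i) The two sides of (6) differ by a factor of at most an absolute constant times $(\ln N)^{1/3}$.*
- *(ii) If $\int_0^R\omega(t)^{-3}dt<\infty$, then $\mathcal E_N=\Theta(1/N)$, and the algorithm of [3] with a constant step attains this order.*
- *(iii) If $\liminf_{t\to0}\omega(t)/t^{1/3}=0$, then $\mathcal E_N=o(1/N)$.*

*Proof.* For (i), note that $I_N\le\frac32\ln N\cdot\max_{[t_N,R]}t/\omega(t)^3$. For (ii), $I_N$ is bounded, while by (5) the error after $m$ steps from the origin is at most $(R^2/(2\lambda)+R\omega(R))/m$. Statement (iii) follows from the upper bound in (6). □

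## 5. Application to Hölder Gradients and to NoLips

Below, $H>0$, and $\asymp$ denotes equality up to factors depending only on $\nu$.

**Corollary 2** (the threshold). *Let $\omega(t)=Ht^\nu$ and $N\ge3$. Then*

$$\mathcal E_N\asymp\begin{cases}HR^{1+\nu}N^{-1},&0<\nu<1/3,\\[2pt]HR^{1+\nu}N^{-(1+3\nu)/2},&1/3<\nu\le1.\end{cases}$$

*For $\nu=1/3$, $\mathcal E_N$ lies between constant multiples of $HR^{4/3}N^{-1}(\ln N)^{-1/3}$ and $HR^{4/3}N^{-1}$.*

*Proof.* Let $\rho=R$ if $\nu<1/3$, and $\rho=t_N$ if $\nu>1/3$. Then $I_N\le H^{-3}\rho^{1-3\nu}/|1-3\nu|$, and we take $t=\rho$ in the upper bound of (6). For $\nu=1/3$ we have $I_N=\frac32H^{-3}\ln N$. □

For $\nu<1/3$, a concave smooth term is therefore strictly easier than a convex one of the same regularity, for which the optimal order is $N^{-(1+3\nu)/2}$ [8, 9].

**Corollary 3.** *Let $\omega(t)=Ht^\nu+Lt$, with $L>0$, $0<\nu<1$ and $\nu\ne1/3$. Then $\mathcal E_N$ equals the upper bound in (6) up to a factor depending only on $\nu$. In particular, if $\nu<1/3$ and $t_*=(H/L)^{1/(1-\nu)}$ lies in $[t_N,R]$, then*

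$$\mathcal E_N\asymp H^{\frac2{3-3\nu}}\,L^{\frac{1-3\nu}{3-3\nu}}\,\frac{R^{4/3}}N.\tag{17}$$

*Proof.* Let $p(t)=\min\{H^{-3}t^{1-3\nu},L^{-3}t^{-2}\}$, so that $p(t)/8\le t/\omega(t)^3\le p(t)$. Integrating $p(t)/t$ separately on the two sides of $t_*$ gives

$$I_N\le\Big(\frac1{|1-3\nu|}+\frac12\Big)\max_{[t_N,R]}p.$$

This proves the first assertion. For $\nu<1/3$, the function $p$ is maximal at $t_*$, which gives (17). □

When $t_N\ll t_*\ll R$, the quantity (17) is much larger than $HR^{1+\nu}/N+LR^2/N^2$. The optimal errors for the two parts of the modulus thus do not simply add.

*Remark 3.* Consider all pairs with a convex sum and a minimizer of norm at most $R$ such that (LC) holds with a given $L>0$ and $\nabla g$ has modulus $Ht^\nu$. After normalization they satisfy Assumption 1 with modulus $Ht^\nu+Lt$, so Theorem 2 applies. They also include the hard pairs of Corollary 2, and a call for $(f+Lh,g-Lh)$ can be answered by two calls for $(f,g)$. For fixed $L,H,R$, this class therefore has the orders in $N$ stated in Corollary 2.

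Finally, the non-acceleration phenomenon of [10] persists for kernels of fixed Hölder regularity and for randomized algorithms.

**Corollary 4.** *Let $0<\nu<1/3$ and $N\ge3$. Consider a possibly randomized algorithm that makes $N$ queries to $\Psi$, $\nabla\Psi$, $\tilde h$, $\nabla\tilde h$ and $\nabla\tilde h^*$, in sufficiently high dimension. There are a differentiable strongly convex kernel $\tilde h$ and a differentiable convex function $\Psi$, with a minimizer of norm at most $R$, such that*

- *(i) $\tilde h-\Psi$ is convex;*
- *(ii) $\|\nabla\tilde h(x)-\nabla\tilde h(y)\|\le2H\|x-y\|^\nu$ whenever $\|x-y\|\le R$;*
- *(iii) $\mathbb E[\Psi(\hat x)-\Psi^*]\ge c_\nu HR^{1+\nu}/N$, where $c_\nu>0$ depends only on $\nu$.*

*Proof.* Take the pairs of Theorem 1 for $\omega(t)=Ht^\nu$ and $2N$ calls. Put $\eta=HR^{\nu-1}$ and $\tilde h=f+\eta h$. Then (i) holds because $\tilde h-\Psi=\eta h-g$, and (ii) holds because $\eta t\le Ht^\nu$ for $t\le R$. Since $\nabla\tilde h^*(p)=\operatorname{prox}_{f/\eta}(p/\eta)$, each query can be answered by two calls. Theorem 1 gives (iii). □

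On these problems, NoLips started at the origin with unit step has error at most $D_{\tilde h}(x^*,0)/N\le2HR^{1+\nu}/N$ after $N$ iterations [2]. It is thus optimal on this class up to a factor depending on $\nu$.

## 6. Conclusion

For the Euclidean kernel and a convex sum satisfying (LC), with $\nabla g$ Hölder continuous of exponent $\nu$, the worst-case rate of [3] can be improved as follows:

- (i) For $\nu<1/3$, no algorithm in the oracle model of Definition 2 improves its order.
- (ii) For $\nu>1/3$, it improves to $N^{-(1+3\nu)/2}$ and no further. The improved rate tolerates the relative errors allowed in [3].
- (iii) For $\nu=1/3$, at most a factor of order $(\ln N)^{1/3}$ can be gained. We have not determined whether this gain is attainable.

The hard instances depend on $N$, and their dimension grows with $N$. The parameters of Algorithm 1 use $\omega$, $R$ and $N$.
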